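\documentclass[a4paper]{article}

\usepackage{fullpage}
\usepackage{enumitem}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{defi}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumptions}{Assumptions}[section]

\def\Rset{\mathbb{R}}
\def\Kset{\mathbb{K}}
\def\nn{\mathbf{n}}
\def\tr{\operatorname{tr}}
\def\umax{u_{\max}}

\title{Nonlinear reactive tracers determine the shape of smooth\\
diffusive grains in dimensions two and three}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We consider a well-mixed mobile zone in contact with finitely many
kinds of grains, which are bounded connected smooth domains of
$\Rset^2$ or $\Rset^3$. A solute diffuses in the grains with a known
coefficient and is consumed at a known rate $f(c)$. The input is the
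concentration in the mobile zone and the output is the total flux into
the grains, both scalar functions of time. We prove that this
input-output map determines every grain up to a Euclidean isometry,
together with its abundance. The kinetics must be Lipschitz,
nondecreasing, zero at $c=0$ and smooth for $c>0$, and must be neither
linear nor of the form $a+bc+\gamma(c-c_*)\log|c-c_*|$. This covers
Monod kinetics and mass action of any order greater than one. The
grains need not be convex, analytic or generic. We also show that the
statement fails in dimension $16$.\\

\noindent {\bf Key-words.} Equivalent mass transfer models, reactive
tracers, identifiability, inverse problems.\\

\noindent {\bf AMS subject classifications.} 35R30, 35K57, 93B30, 53A05.
\end{abstract}

\section{Introduction}

In soils and fractured rocks, much of the pore water hardly moves. It
is held in aggregates and matrix blocks that exchange solute by
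diffusion with the flowing water. These immobile zones are probed by
tracer tests, which are usually interpreted with Multi-Rate Mass
Transfer (MRMT) models \cite{HG95} or Multiple INteracting Continua
(MINC) models \cite{PN85}. Rapaport, Rojas-Palma, de Dreuzy and
Ram\'irez \cite{RRDR16} proved that every controllable diffusive
network attached to one mobile zone has the same input-output map as a
star (MRMT) and as a chain (MINC). A conservative tracer therefore
cannot tell these structures apart. They suggested that reactive
tracers might reveal more of the porosity structure. How much more is
not obvious, because equivalent structures also share the variance of
their internal concentrations \cite{DRBH13,BDRR17}.

Nonlinearity is known to help in inverse problems. Higher order
linearization \cite{KLU18} recovers coefficients, reaction terms and
unknown parts of the boundary for semilinear equations
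\cite{FO19,LLLS19,KU20}. Salo and Tzou \cite{ST22} showed, for an
elliptic equation, that one scalar output can suffice. These works use
inputs that can be shaped in space, whereas a tracer test imposes the
same concentration on the whole interface. For such uniform inputs, the
results we know give boundary integrals of curvatures \cite{BG94}, or
characterize very symmetric shapes \cite{MS09,S17}. We know of none
that identifies an arbitrary domain.

We address this question for immobile zones with a real geometry. A
{\em grain} is a bounded connected open set $\Omega\subset\Rset^d$ with
$C^\infty$ boundary. We take the diffusion coefficient equal to one, so
that the concentration in the grain solves
\begin{equation}
\label{model}
\partial_t c=\Delta c-f(c)\ \mbox{ in }\Omega,\qquad
c=u(t)\ \mbox{ on }\partial\Omega,\qquad c(\cdot,0)=0 .
\end{equation}
The {\em input} $u$ is the concentration in the mobile zone. It is
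smooth, vanishes near $t=0$ and takes values in $[0,\umax]$. A {\em
population} is a finite list of grains $\Omega_i$ with real abundances
$N_i>0$. Its {\em output} is
\[
y=\sum_i N_i\,y_{\Omega_i},\qquad
y_\Omega(t)=\int_{\partial\Omega}\partial_\nn c\,dS ,
\]
where $\nn$ is the outer normal. A mobile zone of known volume $V_1$
and flow rate $Q$ obeys $V_1\dot u=Q(S_{in}-u)-V_1f(u)-y$. Thus a record
of its inlet and outlet concentrations $(S_{in},u)$ is a record of
$(u,y)$.

When $f(c)=kc$, the transfer function of a grain is
\[
(s+k)\sum_j\Big(\int_\Omega\phi_j\Big)^2\frac{\lambda_j}{s+k+\lambda_j},
\]
where $(\lambda_j,\phi_j)$ are the normalized Dirichlet eigenpairs. This
is a MRMT model, with the same rates and volumes for all $k$. We
consider instead the following kinetics.

\begin{assumptions}
\label{H1}
The function $f$ is Lipschitz on $[0,\umax]$, is $C^\infty$ on
$(0,\umax)$, and fulfills
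\begin{enumerate}[label=\roman*.]
\item $f(0)=0$ and $f$ is nondecreasing,
\item $f''$ is not identically zero,
\item $f''$ is not of the form $\gamma/(c-c_*)$ on $(0,\umax)$, with
constants $\gamma$, $c_*$.
\end{enumerate}
\end{assumptions}

Monod kinetics and $f(c)=kc^p$ with $p>1$ fulfill these assumptions. So
does Haldane kinetics on the range where it increases. Our main result
(Theorem \ref{main}) is that, under Assumptions \ref{H1} and for $d=2$
or $3$, the map $u\mapsto y$ determines the population up to an isometry
of each grain.

The proof shows that two interacting high-frequency inputs act like a
new input that is no longer uniform along the boundary. Repeating this
produces enough functions on the boundary to recognize a piece of it,
together with the steady flux through that piece. Several ideas are
borrowed. New inputs are generated from a nonlinearity in the saturation
method of Agrachev and Sarychev \cite{AS05}. Recognizing a surface from
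relations between its invariants is Cartan's signature method (see
\cite{COSTH98}), and algebras stable under a Laplacian are studied in
\cite{MR20}. The last step is a standard unique continuation argument
(compare \cite{LLLS19}). The main difficulty is that the output only
gives a sum over all the possible orders of interaction. We separate
these by changing the signs of square roots of the frequencies.

Section \ref{secPrelim} reduces the data to multilinear responses at a
steady state, and Section \ref{secHF} expands them at high frequency.
Section \ref{secAlg} extracts an algebra of boundary invariants, from
which Section \ref{secCong} deduces the main result. Section
\ref{secEx} gives examples, including a counterexample in dimension
$16$.

\section{Notations and preliminary results}
\label{secPrelim}

Assumptions \ref{H1} hold throughout. To compare two populations we
subtract them, so we now allow non-zero abundances $N_i$ of either
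sign. Such a {\em signed population} is called {\em silent} if its
output is zero for every input. We use the following notations.
\begin{itemize}
\item $M$ is the disjoint union of the boundaries $\partial\Omega_i$,
and $\sigma$ is the signed measure equal to $N_i\,dS$ on
$\partial\Omega_i$. All equations are solved grain by grain.
\item $\nabla$ and $\Delta_M$ are the gradient and the Laplacian of $M$.
\item $A$ is the second fundamental form, positive for a ball, and
also the associated endomorphism. We set $H=\tr A$ and
$|A|^2=\tr A^2$.
\item A function on $M$ is {\em geometric} if its value at a point
depends only on the germ of the grain at that point, up to isometry.
\end{itemize}

\begin{lemma}
\label{lemu0}
There exists $u_0\in(0,\umax)$ with $f(u_0)>0$ and $f''(u_0)\neq0$ such
that one of the following holds:
\begin{enumerate}[label=(\alph*)]
\item $f''f''''\neq2(f''')^2$ at $u_0$,
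\item $f$ is a polynomial of degree two.
\end{enumerate}
\end{lemma}

\begin{proof}
Take a connected component of $\{f''\neq0\}$. If (a) fails at all its
points, then $1/f''$ is affine on it. In that case $f''$ does not tend
to zero at its ends, so the component is $(0,\umax)$, and $f''$ is
constant by iii. Finally, $f(u_0)=0$ would give $f=0$ on $[0,u_0]$ by i,
and hence $f''(u_0)=0$.
\end{proof}

We fix such a value $u_0$. Since $0$ and $u_0$ are a sub- and a
supersolution and $f$ is nondecreasing, there is a unique steady state
\[
\Delta\bar c=f(\bar c)\ \mbox{ in }\Omega,\qquad
\bar c=u_0\ \mbox{ on }\partial\Omega .
\]
The strong maximum principle gives $0<\bar c<u_0$ in $\Omega$, and
$\bar c$ is smooth up to the boundary. We denote the steady flux by
\[
\psi=\partial_\nn\bar c\in C^\infty(M).
\]

Take $s_1,\dots,s_n>0$ and $F_1,\dots,F_n\in C^\infty(M)$. For a
non-empty set $I\subset[n]=\{1,\dots,n\}$, put $s_I=\sum_{j\in I}s_j$ and
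define $c_I$ recursively by
\begin{equation}
\label{recursion}
\big(s_I+f'(\bar c)-\Delta\big)c_I
=-\sum_{\mathcal P}f^{(|\mathcal P|)}(\bar c)\prod_{J\in\mathcal P}c_J,
\qquad
c_I|_M=\begin{cases}F_j&\mbox{if } I=\{j\},\\ 0&\mbox{if }|I|\geq2.\end{cases}
\end{equation}
The sum runs over the partitions of $I$ into at least two blocks.

\begin{lemma}
\label{lemVolterra}
If the population is silent and $F_1=\dots=F_n=1$, then
$\int_M\partial_\nn c_{[n]}\,d\sigma=0$.
\end{lemma}

\begin{proof}
For small $\varepsilon\in\Rset^n$ and $t\leq0$, let
$u_\varepsilon=u_0+\sum_j\varepsilon_je^{s_jt}$. Identifying powers of
$\varepsilon$ gives a polynomial
\[
C_\varepsilon=\bar c+\sum_{1\leq|\alpha|\leq n}
\varepsilon^\alpha e^{(\alpha\cdot s)t}c_\alpha
\]
that equals $u_\varepsilon$ on $M$ and solves the equation in
\eqref{model} up to $O(|\varepsilon|^{n+1})$, uniformly for $t\leq0$.
The function $c_\alpha$ attached to $\prod_{j\in I}\varepsilon_j$ is
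$c_I$.

Start the system from zero at time $-T-1$, with an input equal to
$u_\varepsilon$ on $[-T,0]$. On this interval the difference
$e=c-C_\varepsilon$ vanishes on $M$ and satisfies
$(\partial_t-\Delta+b)e=O(|\varepsilon|^{n+1})$, where $b\geq0$ is
bounded. By comparison with the heat equation,
$e=O(|\varepsilon|^{n+1}+e^{-\gamma T})$ on $[-1,0]$ for some
$\gamma>0$. Parabolic estimates give the same bound for the gradient of
$e$ at $t=0$. Since the output vanishes, letting $T\to\infty$ gives
$\int_M\partial_\nn C_\varepsilon(\cdot,0)\,d\sigma
=O(|\varepsilon|^{n+1})$. This polynomial of degree at most $n$ is
therefore zero.
\end{proof}

\section{About the high-frequency response}
\label{secHF}

Near $M$ we write $x=\xi-r\nn(\xi)$ with $\xi\in M$ and $r\geq0$. The
level sets of $r$ carry the metric $|(1-rA)\,\cdot\,|^2$, with Laplacian
$\Delta_r$ and area density $\Theta=\det(1-rA)$. For
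$\tilde c_I=\Theta^{1/2}c_I$, equation \eqref{recursion} becomes
\begin{equation}
\label{conjugated}
(s_I-\partial_r^2+L)\tilde c_I
=-\sum_{\mathcal P}p_{|\mathcal P|}\prod_{J\in\mathcal P}\tilde c_J ,
\end{equation}
with the same boundary values, where
\[
L=-\Theta^{1/2}\Delta_r\Theta^{-1/2}
+\frac{\partial_r^2(\Theta^{1/2})}{\Theta^{1/2}}+f'(\bar c),
\qquad
p_k=f^{(k)}(\bar c)\,\Theta^{(1-k)/2}.
\]
We write the Taylor series in $r$ as
\[
L\sim\sum_{k\geq0}r^kL_k,\qquad
p_2\sim f''(u_0)\Big(1+\sum_{k\geq1}w_kr^k\Big),\qquad
p_3\sim f'''(u_0)+mr+\cdots .
\]

\begin{lemma}
\label{lemTaylor}
With the derivatives of $f$ taken at $u_0$, the following holds.
\begin{enumerate}[label=\roman*.]
\item $L_0=-\Delta_M+V$, where $V=\frac14H^2-\frac12|A|^2+f'$.
\item $L_1$ is a second order operator with principal part
$-2A^{ij}\nabla_i\nabla_j$, and $L_11+f''\psi$ is geometric.
\item $w_1=\frac12H-(f'''/f'')\psi$ and $m=f'''H-f''''\psi$.
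\item $w_2-\frac14|A|^2$ is a polynomial in $H$ and $\psi$.
\end{enumerate}
In case (b) of Lemma \ref{lemu0}, all the $w_k$ are geometric and the
polynomial in iv.\ is $\frac18H^2$.
\end{lemma}

\begin{proof}
The inverse metric of the level sets is $g^{-1}+2rA+O(r^2)$, where $g$
is the metric of $M$. Moreover
\[
\log\Theta=-Hr-\tfrac12|A|^2r^2+O(r^3),\qquad
\bar c=u_0-\psi r+\tfrac12\big(f(u_0)-H\psi\big)r^2+O(r^3).
\]
The last expansion comes from $\Delta\bar c=f(\bar c)$ at $r=0$. It
remains to substitute these in the definitions of $L$, $p_2$ and $p_3$.
\end{proof}

We now solve \eqref{conjugated} formally. Let
\[
\mu_I=\sqrt{s_I},\qquad \mu_j=\mu_{\{j\}},
\]
and let $\Kset_n$ be the field of functions on the positive orthant
generated by the real constants and all the $\mu_I$. An element $\varphi$
has {\em order} $k$ if $\varphi(\tau^2s)=\tau^k\varphi(s)$ for all
$\tau>0$. We give $r$ the order $-1$. A {\em series} is a formal sum of
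components of decreasing integer orders, each of which is a polynomial
in $r$ with coefficients in $\Kset_n\otimes C^\infty(M)$. The operator
$L$ acts on series and does not increase the order.

The homogeneous equation with $s_I=\mu^2$ and boundary value $F$ has the
formal solution $E_\mu F=e^{-\mu r}\varphi$, where
$2\mu\varphi'-\varphi''=-L\varphi$ and $\varphi|_{r=0}=F$. This determines
$\varphi$ order by order, and its coefficients are polynomials in
$1/\mu$:
\begin{equation}
\label{poisson}
E_\mu F=e^{-\mu r}\Big(F-\frac{r}{2\mu}L_0F
-\Big(\frac{r^2}{4\mu}+\frac{r}{4\mu^2}\Big)L_1F
+\mbox{orders}\leq-4\Big).
\end{equation}
We set $\tilde c_{\{j\}}=E_{\mu_j}F_j$. For $|I|\geq2$, the right-hand
side of \eqref{conjugated} is by induction a finite sum of terms
$-e^{-\lambda r}S$. Here $S$ is a series, and $\lambda$ is the sum of the
$\mu_J$ over a partition of $I$ into at least two blocks. Thus
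$\lambda^2-s_I>0$, and the operator
\[
D=(\partial_r-\lambda)^2-s_I
\]
is invertible on polynomials in $r$. Its inverse lowers the order by
two. Each term therefore has the particular solution
\begin{equation}
\label{particular}
e^{-\lambda r}\sum_{k\geq0}(D^{-1}L)^kD^{-1}S .
\end{equation}
Let $Z_I$ be the sum of these particular solutions. We set
\begin{equation}
\label{formal}
\tilde c_I=Z_I-E_{\mu_I}B_I,\qquad B_I=Z_I|_{r=0}.
\end{equation}
Note that $Z_I$ and $B_I$ involve only $s_I$ and the roots $\mu_J$ of the
proper subsets $J$ of $I$.

\begin{defi}
We denote by $W(F_1,\dots,F_n)$ the formal sum
\[
-\int_M\partial_r\big(\Theta^{-1/2}\tilde c_{[n]}\big)\big|_{r=0}\,d\sigma .
\]
Its components belong to $\Kset_n$ and have orders at most $1$.
\end{defi}

The map $W$ is multilinear. It is invariant under a simultaneous
permutation of the $F_j$ and the $s_j$.

\begin{lemma}
\label{lemAsymptotic}
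If the population is silent, then $W(1,\dots,1)=0$ for every $n$.
\end{lemma}

\begin{proof}
Fix $s$ and replace it by $\tau^2s$ with $\tau\to\infty$. A component of
order $-k$, multiplied by its exponential, is $\tau^{-k}$ times a
polynomial in $\tau r$ times $e^{-\lambda(s)\tau r}$. It is thus
$O(\tau^{-k})$ uniformly, and exponentially small away from $M$.

Truncate the formal solutions below order $-N$, multiply them by
$\Theta^{-1/2}$, and cut them off outside a neighborhood of $M$. The
resulting functions have the right boundary values and solve
\eqref{recursion} up to $O(\tau^{2-N})$. As $f'\geq0$, the maximum
principle shows by induction on $|I|$ that they differ from $c_I$ by
$O(\tau^{-N})$. The Laplacian of the difference is then $O(\tau^{2-N})$,
and so is its $C^1$ norm. Since $N$ is arbitrary, $W$ is the asymptotic
expansion of $\int_M\partial_\nn c_{[n]}\,d\sigma$. We conclude with
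Lemma \ref{lemVolterra}.
\end{proof}

The linear forms $s_I$ are pairwise non-proportional irreducible
polynomials. Hence no non-empty product of distinct ones is a square in
$\Rset(s_1,\dots,s_n)$. By Kummer theory, for each $I$ there is an
automorphism of $\Kset_n$ that changes the sign of $\mu_I$ and fixes all
the other roots. These automorphisms commute. So every element has an
{\em odd} and an {\em even} part with respect to each $\mu_I$, and all
such parts of a zero element are zero. This allows us to isolate one
interaction.

\begin{lemma}
\label{lemMerge}
Let $I=\{1,\dots,k\}$ with $2\leq k\leq n$. Then $W(F_1,\dots,F_n)$ and
$-W(B_I,F_{k+1},\dots,F_n)$ have the same odd part with respect to
$\mu_I$. In the second expression, the first argument has the frequency
$s_I$, and $W$ is extended linearly to the series $B_I$.
\end{lemma}

\begin{proof}
Each product in \eqref{conjugated} uses each index once, so
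$\tilde c_{[n]}$ depends affinely on $\tilde c_I$. The root $\mu_I$ enters
the construction only through the term $-E_{\mu_I}B_I$ of $\tilde c_I$.
Everything that does not come from this term is therefore even in
$\mu_I$. The contribution of this term passes only through sets that
contain $I$, and the other blocks of the partitions involved are
disjoint from $I$. This is exactly the recursion in which the indices of
$I$ are merged into one, with frequency $s_I$ and boundary value $-B_I$.
\end{proof}

We need the first components of $B_I$ for two and three indices. For
$I=\{1,2\}$ and boundary values $F$, $G$, write
$B_I=f''(u_0)\sum_{j\geq2}B_j(F,G)$, where $B_j$ has order $-j$. Here
$\lambda=\mu_1+\mu_2$ and $\lambda^2-s_I=2\mu_1\mu_2$. Thus $B_j$ is a
homogeneous Laurent polynomial in $(\mu_1,\mu_2)$, and can be evaluated
at complex points. We indicate its parts by superscripts: $B_j^{oe}$,
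for instance, is odd in $\mu_1$ and even in $\mu_2$. For even $j$ only
$B_j^{oo}$ and $B_j^{ee}$ occur, and for odd $j$ only $B_j^{oe}$ and
$B_j^{eo}$.

Define a function $X$ and a differential operator $\mathcal T$ on $M$ by
\begin{align*}
X&=V-6w_2,\\
\mathcal TF&=-3w_3F+\tfrac34w_1L_0F-\tfrac12L_0(w_1F)
+\tfrac14L_1F-\tfrac18F\,L_11 .
\end{align*}

\begin{lemma}
\label{lemCoef}
One has
\[
B_2=B_2^{oo}=\frac{FG}{2\mu_1\mu_2},\qquad
B_3^{oe}=\frac{w_1FG}{2\mu_1\mu_2^2}.
\]
At the point $(\mu_1,\mu_2)=(1,i)$, one has
\[
B_4^{oo}(F,1)=-\tfrac i4\Delta_MF,\qquad
B_4^{ee}(1,1)=\tfrac14X,\qquad
B_5^{oe}(F,1)=\mathcal TF .
\]
For $I=\{1,2,3\}$, boundary values $1,1,1$ and
$\lambda=\mu_1+\mu_2+\mu_3$, one has
\[
B_I=\frac{f'''(u_0)}{\lambda^2-s_I}
+\frac{2\lambda\,m}{(\lambda^2-s_I)^2}+\mbox{orders}\leq-4 .
\]
\end{lemma}

\begin{proof}
Let $b_k=(D^{-1}r^k)|_{r=0}$. Then $b_0=1/(\lambda^2-s_I)$,
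$b_1=2\lambda b_0^2$ and $(D^{-2}r)|_{r=0}=2b_0b_1$. For two indices, put
\[
R_k=\frac{G\,L_kF}{2\mu_1}+\frac{F\,L_kG}{2\mu_2}.
\]
We insert \eqref{poisson} in \eqref{particular}, with
$e^{-\lambda r}S=p_2\,E_{\mu_1}F\,E_{\mu_2}G$. Only the terms $k=0,1$ of
\eqref{particular} reach order $-5$, and they give
\begin{align*}
B_2&=b_0FG,\qquad B_3=b_1w_1FG,\qquad
B_4=b_2w_2FG-b_1R_0+b_0^2L_0(FG),\\
B_5&=b_3w_3FG-b_2w_1R_0-\frac{b_2}2R_1
-\frac{b_1}4\Big(\frac{G\,L_1F}{\mu_1^2}+\frac{F\,L_1G}{\mu_2^2}\Big)
+2b_0b_1L_0(w_1FG)+b_0b_1L_1(FG).
\end{align*}
The first two formulas of the statement follow.

Now take $(\mu_1,\mu_2)=(\epsilon,i)$ with $\epsilon=\pm1$. Then $s_I=0$
and $b_k=(k+1)!\,\lambda^{-k-2}$, that is
\[
b_0=-\tfrac12\epsilon i,\qquad b_1=-\tfrac12(\epsilon+i),\qquad
b_2=-\tfrac32,\qquad b_3=-3(\epsilon-i).
\]
The part odd in $\mu_1$ is the coefficient of $\epsilon$. One finds
\[
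B_4=\frac{\epsilon i}4\big(G\,L_0F-F\,L_0G\big)
-\frac32w_2FG+\frac14\big(G\,L_0F+F\,L_0G-L_0(FG)\big).
\]
The coefficient of $\epsilon$ in $B_5$ is
\[
-3w_3FG+\tfrac34w_1G\,L_0F-\tfrac12L_0(w_1FG)
+\tfrac12G\,L_1F-\tfrac18F\,L_1G-\tfrac14L_1(FG).
\]
Taking $G=1$ gives the next three formulas.

For three indices, the functions $\tilde c_J$ with $|J|=2$ have order at
most $-2$. They contribute to $B_I$ from order $-4$ only. The two leading
components therefore come from $p_3$ and equal $b_0f'''(u_0)$ and $b_1m$.
\end{proof}

\section{An algebra of boundary invariants}
\label{secAlg}

We {\em mark} an argument of $W$ with a circle to indicate that we take
the odd part with respect to its root. For instance,
$W(F^\circ,1,G^\circ)$ is the part of $W(F,1,G)$ that is odd in $\mu_1$
and in $\mu_3$. If $W$ vanishes on a list of arguments, it still vanishes
when more of them are marked.

\begin{lemma}
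\label{lemRules}
Let $\mathbf C$ be a possibly empty list of marked or unmarked arguments.
\begin{enumerate}[label=\roman*.]
\item If $W(F^\circ,G^\circ,\mathbf C)=0$, then
$W((FG)^\circ,\mathbf C)=0$.
\item If $W(F^\circ,1,\mathbf C)=0$, then $W(G^\circ,\mathbf C)=0$ for
$G=\Delta_MF$, for $G=w_1F$ and for $G=\mathcal TF$.
\item If $W(1,1,\mathbf C)=0$, then $W(X^\circ,\mathbf C)=0$.
\item If $W(1,1,1,\mathbf C)=0$, then $W(m^\circ,\mathbf C)=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\ell_k(G)$ be the component of order $k$ of $W(G^\circ,\mathbf C)$.
Let $\mathcal N$ be the space of functions $G$ such that $\ell_k(G)=0$ for
all $k$. We must show that certain functions belong to $\mathcal N$.

For i.--iii., we apply Lemma \ref{lemMerge} with $I=\{1,2\}$ and take a
part $*\in\{oo,oe,ee\}$ allowed by the marks in the hypothesis. The sign
changes of $\mu_1$ and $\mu_2$ act on $B_I$ only. As $f''(u_0)\neq0$, we
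obtain for every $k$
\begin{equation}
\label{conic}
\sum_{j\geq2}\ell_{k+j}\big(B_j^*\big)=0 .
\end{equation}
This sum is finite, since $\ell_k=0$ for $k>1$. The functionals $\ell_k$
depend on $s_1$ and $s_2$ only through $s_I=s_1+s_2$. We fix $s_I$ and
the frequencies of $\mathbf C$, and put
\[
\mu_1=z,\qquad \mu_2=\sqrt{s_I-z^2}.
\]
The identity \eqref{conic} holds for $0<z<\sqrt{s_I}$. We continue it
analytically to large $z$, on the branch $\mu_2\sim iz$. There
\[
B_j^*=z^{-j}\big(B_j^*|_{(1,i)}+o(1)\big).
\]
Suppose that the terms of \eqref{conic} with $j<j_0$ are known to vanish.
Multiplying by $z^{j_0}$ and letting $z\to\infty$ gives
$\ell_{k+j_0}(B_{j_0}^*|_{(1,i)})=0$ for every $k$. We apply this with the
values given by Lemma \ref{lemCoef}.

For $*=oo$, the first term gives $FG\in\mathcal N$, which is i. Since
$B_2$ is a scalar multiple of $FG$, this term then disappears from
\eqref{conic}. When $G=1$, the next term gives
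$\Delta_MF\in\mathcal N$.

For $*=oe$ and $G=1$, the first term is $B_3^{oe}$ and gives
$w_1F\in\mathcal N$. It then disappears as well, and the next term gives
$\mathcal TF\in\mathcal N$. This proves ii.

For $*=ee$ and $F=G=1$, the first term is $B_4^{ee}$ and gives iii.

For iv., we argue in the same way with $I=\{1,2,3\}$, along
$\mu_1=\mu_2=z$, $\mu_3=\sqrt{s_I-2z^2}$. The denominators in $B_I$ are
products of the roots $\mu_J$ with $J\subsetneq I$ and of $\lambda^2-s_I$,
where $\lambda=\mu_1+\mu_2+\mu_3$. As $z\to\infty$, each $\mu_J/z$ and
$\lambda/z$ has a finite non-zero limit. So the component of order $-j$
of $B_I$ is $O(z^{-j})$. By Lemma \ref{lemCoef}, the first component
gives $f'''(u_0)\cdot1\in\mathcal N$ and disappears. The second one gives
$m\in\mathcal N$.
\end{proof}

\begin{defi}
We denote by $\mathcal A$ the smallest subalgebra of $C^\infty(M)$ that
contains $1$, $w_1$, $m$ and $X$, and is stable under $\Delta_M$ and
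$\mathcal T$.
\end{defi}

\begin{prop}
\label{propIntegrals}
If the population is silent, then $\int_MF\,d\sigma=0$ for every
$F\in\mathcal A$.
\end{prop}

\begin{proof}
The algebra $\mathcal A$ is spanned by the {\em expressions} built from
$1$, $m$ and $X$ by products and by the three operators of Lemma
\ref{lemRules}.ii. Give $1$ the size $0$, give $m$ and $X$ the size $1$,
and let each product or operator add $1$ to the size. We claim that $W$
vanishes on every list of expressions in which those of positive size
are marked.

We use induction on the total size. For size $0$ this is Lemma
\ref{lemAsymptotic}. Otherwise, move an expression of positive size to
the first place. According to its last operation, one of the four rules
of Lemma \ref{lemRules} deduces the claim from a list of smaller total
size.

In particular $W(F^\circ)=0$ for every expression $F$. By \eqref{poisson},
the leading component of $W(F^\circ)$ is $\mu_1\int_MF\,d\sigma$.
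\end{proof}

\begin{prop}
\label{propContent}
The algebra $\mathcal A$ contains $H$ and $|A|^2$. For $F,G\in\mathcal A$,
it contains $\langle\nabla F,\nabla G\rangle$ and $A(\nabla F,\nabla G)$.
It also contains the sum of $\psi$ and a geometric function.
\end{prop}

\begin{proof}
By Lemma \ref{lemTaylor}, the principal part of $\mathcal T$ is
$-\frac14(w_1g^{ij}+2A^{ij})\nabla_i\nabla_j$. Hence
\begin{align*}
\Delta_M(FG)-F\Delta_MG-G\Delta_MF&=2\langle\nabla F,\nabla G\rangle,\\
\mathcal T(FG)-F\,\mathcal TG-G\,\mathcal TF+FG\,\mathcal T1
&=-\tfrac12w_1\langle\nabla F,\nabla G\rangle-A(\nabla F,\nabla G).
\end{align*}
This proves the second statement.

In case (a) of Lemma \ref{lemu0}, the formulas for $w_1$ and $m$ form an
invertible linear system in $(H,\psi)$. Thus $H$ and $\psi$ belong to
$\mathcal A$. Since $X+2|A|^2$ is a polynomial in $H$ and $\psi$, so does
$|A|^2$.

In case (b), one has $w_1=H/2$ and $X=-2|A|^2-\frac12H^2+f'(u_0)$, so
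that $H$ and $|A|^2$ belong to $\mathcal A$. Finally, $\mathcal T1$ is the
sum of $\frac18L_11$ and a geometric function. It is therefore the sum of
$-\frac18f''(u_0)\psi$ and a geometric function.
\end{proof}

\section{Equivalence and congruence}
\label{secCong}

Let $M_+$ and $M_-$ be the parts of $M$ that belong to grains with
positive and negative abundance. We first show that they have a piece in
common. This is the only step that depends on the dimension.

\begin{prop}
\label{propLocal}
Let $d=2$ or $3$, and consider a non-empty silent population. There are
non-empty connected open sets $U\subset M_+$, $U'\subset M_-$ and an
isometry of $\Rset^d$ that maps $U$ onto $U'$ and preserves the outer
normal and the function $\psi$.
\end{prop}

\begin{proof}
Since $\int_Md\sigma=0$, both $M_+$ and $M_-$ are non-empty. Call two
points {\em twins} if every function of $\mathcal A$ takes the same value
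at both.

Every $\xi\in M_+$ has a twin in $M_-$. Otherwise, by compactness, a
finite sum of squares would give $F\in\mathcal A$ with $F\geq0$,
$F(\xi)=0$ and $F\geq1$ on $M_-$. Let $C=\max F$. The integral of
$(1-F/C)^N$ over $M_-$ is $O((1-1/C)^N)$. Its integral over $M_+$ is at
least a positive constant times $(1-1/(2C))^N$. For large $N$ this
contradicts Proposition \ref{propIntegrals}. Likewise, every point of
$M_-$ has a twin in $M_+$.

Let $k$ be the largest dimension of the space
$\{dF(\xi):F\in\mathcal A\}$ over $\xi\in M$. Gram determinants of
gradients belong to $\mathcal A$, so twins have the same dimension, and
the maximum is attained on $M_+$. Choose
$\mathbf F=(F_1,\dots,F_k)$ in $\mathcal A$ with independent differentials
at some point of $M_+$. Call {\em box} a closed coordinate cube of $M$ in
which $F_1,\dots,F_k$ are the first $k$ coordinates. In a box, every
$F\in\mathcal A$ is a smooth function of $\mathbf F$, because $k$ is
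maximal.

Fix a box $K\subset M_+$. The differentials of $\mathbf F$ are independent
at the twins of its points, so these twins are covered by countably many
boxes $K_j\subset M_-$. The values of $\mathbf F$ at the points of $K$ that
have a twin in $K_j$ form a closed set, and these sets cover
$\mathbf F(K)$. By Baire's theorem, one of them has an interior point. We
thus obtain connected open sets $U\subset M_+$ and $U'\subset M_-$ such
that
\begin{equation}
\label{same}
\mathbf F(U)=\mathbf F(U'),\mbox{ and each }F\in\mathcal A
\mbox{ is the same function of }\mathbf F\mbox{ on }U\mbox{ and on }U'.
\end{equation}
When $k=0$, this means that each $F$ is the same constant on both.

We now construct, after shrinking these sets, a diffeomorphism $U\to U'$
that preserves $\mathbf F$ and both fundamental forms. We use Proposition
\ref{propContent} in three cases.

\medskip\noindent{\em Case $k=d-1$.} The functions $F_i$ are coordinates on
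$U$ and on $U'$. The matrices $\langle\nabla F_i,\nabla F_j\rangle$ and
$A(\nabla F_i,\nabla F_j)$ agree by \eqref{same}, and they determine both
forms.

\medskip\noindent{\em Case $k=0$.} The functions $H$ and $|A|^2$ are the same
constants on $U$ and $U'$. As $d\leq3$, so are the principal curvatures.
Then $U$ and $U'$ are pieces of lines, circles, planes, spheres or
circular cylinders, with the same curvatures and the same side.

\medskip\noindent{\em Case $k=1$, $d=3$.} Since $|\nabla F_1|$ is the same
function of $F_1$ on both sets, one reparametrization $t$ of $F_1$
satisfies $|\nabla t|=1$ on both. Then $\Delta_Mt$ and
$A(\nabla t,\nabla t)$ are the same functions of $t$ on $U$ and $U'$. On
each set, let $\theta$ be the arc length along a level curve $\{t=t_0\}$,
extended as a constant along the integral curves of $\nabla t$. The metric
is $dt^2+\rho^2d\theta^2$, with $\partial_t\log\rho=\Delta_Mt$ and
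$\rho=1$ at $t=t_0$. It is thus the same on both sets. In the associated
orthonormal frame,
\[
A_{11}=A(\nabla t,\nabla t),\qquad A_{22}=H-A_{11},\qquad
2A_{12}^2=|A|^2-A_{11}^2-A_{22}^2
\]
are the same functions of $t$. After shrinking, $A_{12}$ is either
identically zero or nowhere zero. Changing $\theta$ into $-\theta$ on $U'$
if necessary, the second fundamental forms agree.

\medskip
In each case, the fundamental theorem of curves and surfaces shows that
the diffeomorphism is induced by an isometry of $\Rset^d$ that preserves
the outer normal. This isometry preserves the geometric functions, and it
preserves the functions of $\mathcal A$ by \eqref{same}. By the last
statement of Proposition \ref{propContent}, it preserves $\psi$.
\end{proof}

A common piece with the same steady flux determines the whole grain.

\begin{prop}
\label{propGlobal}
Suppose that the boundaries of two grains $\Omega$, $\Omega'$ share a
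non-empty relatively open set $U$, on which their outer normals and their
steady fluxes agree. Then $\Omega=\Omega'$.
\end{prop}

\begin{proof}
We may take $U$ small and connected. Let $\omega$ be the connected
component of $\Omega\cap\Omega'$ adjacent to $U$. The difference
$e=\bar c-\bar c'$ of the steady states satisfies $|\Delta e|\leq C|e|$ in
$\omega$ and has zero Cauchy data on $U$. We extend it by zero across $U$.
The unique continuation theorem \cite{A57} states that a solution of this
inequality on a connected open set is zero if it vanishes on a non-empty
open subset. Hence $e=0$ in $\omega$.

Suppose that a point of $\partial\omega$ lies in $\Omega$. It then lies on
$\partial\Omega'$, so that $\bar c=\bar c'=u_0$ at this point. This
contradicts $\bar c<u_0$ in $\Omega$. Therefore $\omega$ is open and closed
in $\Omega$, and $\omega=\Omega$. In the same way $\omega=\Omega'$.
\end{proof}

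Propositions \ref{propLocal} and \ref{propGlobal} together give the main
result. Two grains are {\em congruent} if an isometry of $\Rset^d$,
possibly reversing orientation, maps one onto the other.

\begin{theorem}
\label{main}
Let $d=2$ or $3$, and let $f$ fulfill Assumptions \ref{H1}. The
input-output maps $u\mapsto y_\Omega$ of pairwise non-congruent grains are
linearly independent. Consequently, two populations have the same
input-output map if and only if they contain the same congruence classes
of grains, with the same total abundance in each class.
\end{theorem}

\begin{proof}
A non-trivial linear relation is a non-empty silent population of pairwise
non-congruent grains. By Propositions \ref{propLocal} and
\ref{propGlobal}, one of its grains with positive abundance is congruent
to one with negative abundance, which is a contradiction.

Congruent grains have the same input-output map. The second statement thus
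follows by subtracting the two populations and grouping congruent grains.
\end{proof}

\begin{remark}
The proof uses only small perturbations of the single steady state $u_0$.
If the diffusion coefficient $D_i$ of a grain is unknown, a change of space
scale shows that the data determine $\Omega_i/\sqrt{D_i}$. The shape is then
known up to a dilation.
\end{remark}

\section{Examples and discussion}
\label{secEx}

A common way to build a MRMT model is to replace the real grains by balls
of several sizes \cite{HG95}. By Theorem \ref{main}, under Assumptions
\ref{H1} no finite mixture of balls reproduces exactly the response of a
grain of another shape. The first example below shows why the steady flux
is needed in the proof. The second shows that some restriction on the
dimension is necessary.

\subsection{Example 1}

Consider a disc of radius $3$ from which a closed disc of radius $1$ has
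been removed, the two centers being at distance $a\in[0,2)$. This is the
section of a cylindrical block crossed by an eccentric channel. The boundary
consists of the same two circles for all $a$, so no integral of local
curvature invariants depends on $a$. In particular, neither do the
short-time expansions of conservative tests studied in \cite{BG94}.

By Theorem \ref{main}, the nonlinear response determines $a$, and the proof
does so from high-frequency expansions alone. The steady state fills the
whole grain, and its flux $\psi$ carries the position of the channel to the
boundary layer. The nonlinearity then makes this flux visible in the total
output.

\subsection{Example 2}

We construct two non-congruent grains of $\Rset^{16}$ that have the same
input-output map for every kinetics of Assumptions \ref{H1}. We use the
Clifford systems of Ferus, Karcher and M\"unzner \cite{FKM81}.

There are five symmetric $8\times8$ matrices $p_0,\dots,p_4$ that satisfy
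$p_ip_j+p_jp_i=2\delta_{ij}I$ and act irreducibly on $\Rset^8$. Their product
is $\pm I$. Define
\[
P_i^\pm=\begin{bmatrix}p_i&0\\0&\pm p_i\end{bmatrix},\qquad
q_\pm(x)=\sum_{i=0}^4\langle P_i^\pm x,x\rangle^2,\qquad
\Omega_\pm=\{x\in\Rset^{16}:|x|^4+q_\pm(x)<1\}.
\]
These domains are smooth and star-shaped.

We first compare their responses. For both signs, the gradient of $q$ has
squared norm $16|x|^2q$, and $\Delta q=40|x|^2$. On the unit sphere $S$ this
reads
\[
|\nabla_Sq|^2=16q(1-q),\qquad \Delta_Sq=40-72q .
\]
So $\Delta_S$ acts in the same way on the polynomials in $q_+$ and on those
in $q_-$, without increasing their degree. The relations
$\int_S\Delta_Sq^k=0$ determine the moments of $q$, so $q_+$ and $q_-$ have
the same distribution on $S$.

It follows that the functions of $(|x|,q_\pm)$ form a subspace of
$L^2(\Rset^{16})$ that reduces the Laplacian. The substitution
$h(|x|,q_+)\mapsto h(|x|,q_-)$ is a unitary map between these two subspaces
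and intertwines the Laplacians. It also intertwines the Dirichlet heat
semigroups of $\Omega_\pm$, which are the strong limits of
$\exp t(\Delta-k\mathbf 1_{\Rset^{16}\setminus\Omega_\pm})$ as $k\to\infty$.
Since it commutes with composition by $f$, Picard iteration shows that it
maps the solution of \eqref{model} in $\Omega_+$ to the solution in
$\Omega_-$. The outputs $y=\frac d{dt}\int c+\int f(c)$ are therefore equal.

We now show that the grains are not congruent. A congruence would fix their
common centroid $0$ and, by homogeneity, would map $q_+$ to $q_-$. On
symmetric matrices $Y$, consider the operator
\[
\mathcal QY=\sum_i\big(\tr(P_iY)\,P_i+2P_iYP_i\big).
\]
It is determined by $q$, because
$\tr(Y\operatorname{Hess}q(x))=4\langle(\mathcal QY)x,x\rangle$. The two
operators would thus have the same spectrum, with multiplicities.

One has $\mathcal QP_j=10P_j$. For $Y$ orthogonal to all the $P_j$, the
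equality $\mathcal QY=10Y$ holds exactly when $Y$ commutes with all the
$P_j$, since each map $Y\mapsto P_iYP_i$ is an isometry. Any $Y$ that
commutes with all the $P_j$ is orthogonal to them, by anticommutation. So the
multiplicity of the eigenvalue $10$ is five plus the dimension of the space
of symmetric matrices commuting with the $P_j$.

For the sign $-$, the two blocks are inequivalent, because the products of
their five matrices are opposite. This dimension is then $2$, by Schur's
lemma. For the sign $+$, the exchange of the two blocks also commutes, and
the dimension is at least $3$. Hence $\Omega_+$ and $\Omega_-$ are not
congruent.

\section{Conclusion}

With a conservative tracer, or a uniform first order reaction, every
population of grains behaves as a MRMT model. We have shown that one
nonlinear reaction removes this ambiguity in dimensions two and three.
For kinetics that fulfill Assumptions \ref{H1}, two finite populations of
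smooth grains are equivalent only when they consist of the same shapes in the
same amounts. The exact response of a well-mixed mobile zone thus contains
the whole geometry of the immobile zones, although neither its input nor its
output has any spatial resolution.

This is a uniqueness theorem for exact data. Its proof uses arbitrarily high
frequencies and orders of interaction, and gives no stability estimate. It
does not contradict the use of MRMT models as approximations, and it leaves
open how much of the geometry a noisy test can recover. We have also not
settled dimensions $4$ to $15$, nor the logarithmic kinetics excluded by
Assumptions \ref{H1}.iii, for which the invariants $w_1$ and $m$ are
proportional.

\end{document}
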